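# Polynomial ergodicity from Foster's criterion and a stationary tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the distance to equilibrium of a Markov chain, reversible or not, using one Foster inequality $PV\le V-1+b\mathbb 1_C$, the law of $V$ under the invariant probability $\pi$, and two overlap conditions on $C$. The set $C$ need not be large, and no common minorizing measure is used. For initial laws with a bounded density with respect to $\pi$, the mixing time is at most an explicit local term plus an integral of the quantile function of $V$. This yields polynomial rates of every order. When the local time scales are comparable, the bound is optimal up to absolute constants in time and accuracy. If the stationary tail of the mean hitting time of $C$ is doubling, and the initial law is also carried by $C$, the distance has exactly the order of that tail. A second drift inequality gives bounds from every starting point, which extend those of Fort and Moulines (2003) to arbitrary petite sets of aperiodic chains.

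*MSC:* 60J05; 60J10; 60J22

*Keywords:* Markov chains; Foster's criterion; Computable bounds; Polynomial convergence

## 1. Introduction

Consider a transition kernel $P$ on a space $\mathscr X$ with a countably generated $\sigma$-field, and the associated chain $\{\Phi_n\}$. We assume throughout that $P$ has an invariant probability measure $\pi$. Put $\sigma_C:=\inf\{n\ge0:\Phi_n\in C\}$ and $\tau_C:=\inf\{n\ge1:\Phi_n\in C\}$, and let $K_a:=\sum_ia(i)P^i$ for a distribution $a$ on the non-negative integers. Distances and mixing times are
$$d(\lambda,\lambda'):=\tfrac12\|\lambda-\lambda'\|_{\rm TV}=\sup_{0\le g\le1}|\lambda(g)-\lambda'(g)|,\qquad t_\lambda(\delta):=\min\{n:d(\lambda P^n,\pi)\le\delta\}.$$
The upper quantile function of $V\ge0$ is $V^*(u):=\inf\{v\ge0:\pi(V>v)\le u\}$.

Fort and Moulines (2003, hereafter FM, Theorems 2 and 4) obtained a computable bound of order $n^{-(q-1)}$ on $d(P^n(x,\cdot),\pi)$ for $\psi$-irreducible aperiodic kernels. They require finite functions $1\le V_0\le\dots\le V_q$, bounded on a small set $D\supseteq C$, and constants $b_k<\infty$, $0<a_k<1$ such that, for $0\le k<q$,
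$$PV_{k+1}\le V_{k+1}-V_k+b_k\mathbb 1_C,\tag{1}$$
$$V_k\ge b_k/(1-a_k)\quad\text{on }D^c.\tag{2}$$
If $\pi(V_q^\theta)<\infty$ for some $\theta\le1$, their Theorems 3 and 5 give the rate $n^{-q\theta}$.

Douc et al. (2004) treated general subgeometric rates through a concave drift condition. Quantitative versions are due to Douc et al. (2007), Andrieu et al. (2015) and Cañizo and Mischler (2023). These quantitative results keep two features of FM.

* The rate is limited by the order of the drift. A first-order drift ($q=1$) gives at best $1/n$.
* Apart from stochastically monotone chains, they need a bivariate drift or a size condition like Eq. (2). Baxendale (2005) does without it for geometric rates, given a strongly aperiodic one-step minorization.

We remove the second restriction and, for initial laws with bounded density, the first one. Our assumptions are the following.

**H1**$[V,C]$. The measurable function $V:\mathscr X\to[0,\infty)$ is bounded on $C$, and $PV\le V-1+b\mathbb 1_C$ for some $b<\infty$.

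**H2**$[m,\varepsilon,\beta]$. The integer $m\ge2$ and the constants $\varepsilon,\beta\in(0,1]$ satisfy:

(a) for some distribution $a$ on $\{0,\dots,m\}$, $d(K_a(x,\cdot),K_a(x',\cdot))\le1-\varepsilon$ for all $x,x'\in C$;

(b) for some $1\le\ell<m$, $d(P^\ell(x,\cdot),P^{\ell+1}(x,\cdot))\le1-\beta$ for all $x\in C$;

(c) $\pi(1\wedge V/m)\le1/32$.

Condition (a) is a pairwise form of petiteness, in the spirit of the pseudo-small sets of Roberts and Rosenthal (2001). Condition (b) localizes the zero–two alternative of Ornstein and Sucheston (1970). Condition (c) can always be met by increasing $m$. Under H1, all three hold for some parameters whenever $P$ is $\psi$-irreducible and aperiodic and $C$ is petite (Remark 4). Set
$$r:=2m+\sup_CP^{2m}V\le\sup_CV+2mb,\qquad N:=\big\lceil22000\,r\,(\varepsilon^{-1}+m^2\beta^{-1})\big\rceil.\tag{3}$$
Our main result, Theorem 3, states that under H1 and H2 every probability $\lambda\le M\pi$ satisfies, for $0<\delta<1$,
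$$t_\lambda(\delta)\le4N\log\frac2\delta+28\int_{\delta/3M}^{1/2M}V^*(u)\,\frac{du}u.\tag{4}$$
Thus $\pi(V>v)=O(v^{-p})$ gives the rate $n^{-p}$ for every $p>0$, with no further drift condition. Theorem 3 also gives the pointwise rate of FM under Eq. (1) and H2, without Eq. (2). Theorem 4 shows that Eq. (4) is optimal when $r\le3m$. Theorem 2 shows that, for doubling rates, the stationary tail of the smallest Foster function characterizes the rate of each individual chain.

Trading a weak contraction against a bound in a stronger norm is an established idea. It underlies the weak Poincaré inequalities of Röckner and Wang (2001) and the interpolation method of Cañizo and Mischler (2023), which uses a second Lyapunov function. For reversible dynamics, Cattiaux et al. (2010) and Andrieu et al. (2022) derive weak Poincaré inequalities from Lyapunov functions; these are the closest antecedents of Eq. (4) known to us. The summation over levels follows Lovász and Kannan (1999). Exact rates in terms of return-time tails go back to renewal theory and its operator form (Sarig, 2002; Gouëzel, 2004).

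### 1.1. Drift and stationary tails

Under H1, the comparison theorem gives $U(x):=\mathbb E_x[\sigma_C]\le V(x)$, and H1$[U,C]$ holds as well. Until Section 3, the only local information we use is the following, for an arbitrary integer $N\ge1$.

**L**$[N]$. For all $x\in C$, $d(P^N(x,\cdot),\pi)\le1/8$.

Fix probabilities $\lambda,\lambda'$. Write $\mu_k:=(\lambda-\lambda')P^k$ and $e_k:=d(\lambda P^k,\lambda'P^k)$. The sequence $\{e_k\}$ is non-increasing, and $|\mu_k|(\mathscr X)=2e_k$.

**Lemma 1.** *Assume* H1 *and* L$[N]$. *For $v\ge0$, $s:=N+\lfloor8v\rfloor$ and $k\ge0$,*
$$e_{k+s}\le\tfrac12e_k+\tfrac12|\mu_k|(V>v).\tag{5}$$

**Proof.** If $V(x)\le v$, then $P_x(\sigma_C>s-N)\le1/8$ by Markov's inequality. The strong Markov property and L$[N]$ then give $d(P^s(x,\cdot),\pi)\le1/4$.

Let $0\le g\le1$, and let $c$ be the point of $[1/4,3/4]$ nearest to $\pi(g)$. Then $|P^sg-c|$ is at most $1/4$ on $\{V\le v\}$ and at most $3/4$ everywhere. Integrate against $\mu_k$, which has total mass zero. □

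**Theorem 1.** *Assume* H1 *and* L$[N]$.

(i) *Let $Q:(0,1/2]\to[0,\infty)$ be non-increasing, with $\sup_k|\mu_k|(V>Q(u))\le u$ for all $u$. For $0<\delta<1$,*
$$\min\{n:e_n\le\delta\}\le4N\log\frac2\delta+28\int_{\delta/3}^{1/2}Q(u)\,\frac{du}u.$$

(ii) *For $p>0$ and $n\ge1$, with $c_p:=\frac14\{128(p+1)\}^{p+1}$,*
$$e_n\le(3/4)^{n/2N-1}+c_p\,n^{-p-1}\sum_{k<n}|\mu_k|(V^p).$$

**Proof.** Suppose that $e_n>\delta$. Put $u_j:=(3/4)^j$, and let $J$ be the number of $j\ge0$ with $u_j>\delta$. The sets $I_j:=\{k\le n:u_{j+1}<e_k\le u_j\}$, $j<J$, are intervals which partition $\{0,\dots,n\}$.

Choose any $v_j\ge0$ and put $s_j:=N+\lfloor8v_j\rfloor$. If $k$ and $k+s_j$ both belong to $I_j$, Eq. (5) forces $|\mu_k|(V>v_j)>u_j/2$. This applies to all but the last $s_j$ elements of $I_j$. Hence
$$n+1\le JN+\sum_{j<J}\Big(8v_j+\#\{k<n:|\mu_k|(V>v_j)>u_j/2\}\Big).\tag{6}$$

For (i), take $v_j:=Q(u_j/2)$, so that the sets in Eq. (6) are empty. By monotonicity, $v_j\log(4/3)\le\int_{u_{j+1}/2}^{u_j/2}Q(u)\,du/u$. Conclude using $J\le4\log(2/\delta)$, $u_J/2>\delta/3$ and $8/\log(4/3)<28$.

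For (ii), let $S$ denote the sum in the statement, which we may assume finite. Take $v_j:=(S/4u_j)^{1/(p+1)}$. By Markov's inequality, the $j$th set in Eq. (6) has at most $8v_j$ elements. Since $1-(3/4)^{1/(p+1)}\ge1/(4(p+1))$, summing the geometric series gives
$$n\le JN+64(p+1)(S/4\delta)^{1/(p+1)}.$$
If the first term is at least $n/2$, then $\delta<u_{J-1}\le(3/4)^{n/2N-1}$. Otherwise the second term is, and $\delta\le c_pSn^{-p-1}$. Let $\delta\uparrow e_n$. □

For arbitrary starting points we use one more inequality, in which $W\ge0$ is finite and measurable, $p>0$ and $B<\infty$:
$$PW\le W-V^p+B.\tag{7}$$

**Corollary 1.** *Assume* H1 *and* L$[N]$.

(i) *Eq.* (4) *holds for every probability $\lambda\le M\pi$.*

(ii) *Under Eq.* (7), *for all $x$ and $n\ge1$,*
$$d(P^n(x,\cdot),\pi)\le(3/4)^{n/2N-1}+c_p\{W(x)\,n^{-p-1}+2B\,n^{-p}\}.$$

(iii) *Under Eq.* (7), *if $\lambda(W)+\lambda'(W)<\infty$, then $d(\lambda P^n,\lambda'P^n)=O(n^{-p-1})$.*

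**Proof.** (i) With $\lambda'=\pi$ we have $|\mu_k|\le|\mu_0|P^k\le M\pi$. Take $Q(u):=V^*(u/M)$.

(ii) Eq. (7) gives $\sum_{k<n}P^kV^p\le W+nB$. Hence $\pi(V^p\wedge c)\le\pi(c\wedge(W/n+B))$ for all $c$ and $n$, and so $\pi(V^p)\le B$. Now use $|\mu_k|\le P^k(x,\cdot)+\pi$ in Theorem 1(ii).

(iii) Since $|\mu_{k+1}|\le|\mu_k|P$, Eq. (7) gives
$$\sum_{k<n}|\mu_k|(V^p)\le\Sigma_n:=\lambda(W)+\lambda'(W)+2B\sum_{k<n}e_k.$$
By Theorem 1(ii), $\Sigma_{n+1}\le(1+2Bc_pn^{-p-1})\Sigma_n+2B(3/4)^{n/2N-1}$. Therefore $\{\Sigma_n\}$ is bounded, and Theorem 1(ii) concludes. □

**Remark 1.** Under Eq. (1), Proposition 3 of FM gives $\mathbb E_x[\sigma_C^k]\le k!\,V_k(x)$, hence $U^k\le k!\,V_k$ for $1\le k\le q$. For $q\ge2$, Eq. (7) therefore holds with $V=U$, $p=q-1$, $W=(q-1)!\,V_q$ and $B=(q-1)!\,b_{q-1}$.

**Remark 2.** For a fixed starting point, some information beyond the stationary tail is unavoidable. One can adjoin a $\pi$-null set of states from which the entrance time into the original space has a finite mean and no higher moment. This leaves $V^*$ unchanged.

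### 1.2. Exact rates

Call $G:[0,\infty)\to(0,\infty)$ *doubling* if it is non-increasing and $G(v)\le2^\kappa G(2v)$ for some $\kappa$ and all $v$. Put
$$F(v):=\pi(U>v),\qquad h(k):=P_\pi(\sigma_C>k).$$
By stationarity, $h(k)-h(k+1)=P_\pi(\Phi_0\in C,\tau_C>k+1)$. In particular these differences are non-increasing. The next lemma is an iteration of good-$\lambda$ type (Burkholder, 1973).

**Lemma 2.** *Let $G$ be doubling and let $\{x_k\}$ be non-increasing in $[0,1]$. Suppose that $x_{k+s}\le\theta x_k+AG(s)$ for all $k\ge0$ and $s\ge s_0$, where $0\le\theta<1$ and $s_0\ge1$ is an integer. Then $x_n=O(G(n))$.*

**Proof.** Let $I:=\lfloor\sqrt{n/2s_0}\rfloor$, and use the steps $s_i:=\lfloor n/2i^2\rfloor\ge n/4i^2$ for $1\le i\le I$. Their sum is at most $n$, so
$$x_n\le\theta^I+A\sum_{i\le I}\theta^{i-1}G(s_i)\le\theta^I+A\,G(n)\sum_{i\ge1}\theta^{i-1}(8i^2)^\kappa.$$
Finally $G(n)\ge(2n)^{-\kappa}G(1)$, which dominates $\theta^I$. □

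**Lemma 3.** *Under* H1, *$F(2s)\le2h(s)$ for every integer $s\ge1$.*

**Proof.** Write $\mathbb E^C:=\int_C\pi(dx)\,\mathbb E_x$. Since $\sigma_C<\infty$ a.s., Kac's formula $\pi(\varphi)=\mathbb E^C[\sum_{k=1}^{\tau_C}\varphi(\Phi_k)]$ holds. Let $A:=\{U>2s\}$, a subset of $C^c$, and set
$$\gamma:=\mathbb E^C[\mathbb 1_{\tau_A<\tau_C}],\qquad I:=\mathbb E^C[(\tau_C-\tau_A)\mathbb 1_{\tau_A<\tau_C}].$$
Kac's formula gives $\pi(A)\le I\le1$. The strong Markov property at $\tau_A$ gives $I\ge2s\gamma$. Since $\tau_A\ge1$,
$$I\le s\gamma+\mathbb E^C[(\tau_C-1-s)^+]=s\gamma+h(s)\le I/2+h(s).\qquad□$$

**Theorem 2.** *Assume* H1 *and* L$[N]$. *Let $\lambda\le M\pi$ be a probability with $\lambda(C)=1$.*

(i) *For any doubling $G$, $d(\lambda P^n,\pi)=O(G(n))$ if and only if $F(v)=O(G(v))$.*

(ii) *If $F$ is doubling, then $d(\lambda P^n,\pi)\asymp F(n)$.*

**Proof.** Take $\lambda'=\pi$. For $s\ge2N$, Lemma 1 with $V=U$ and $v=(s-N)/8$ gives $e_{k+s}\le\frac12e_k+\frac M2F(s/16)$. Lemma 2 now yields the "if" part of (i) and the upper bound in (ii).

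For the converse, let $n\ge1$ and let $A$ be the event that $C$ is not visited at times $n,\dots,n+k$. Then $P_\pi(A)=h(k)$ and $|P_\lambda(A)-P_\pi(A)|\le e_n$. Moreover $P_\lambda(A)\le MP_\pi(\Phi_0\in C,A)\le M\{h(k)-h(n+k)\}$. Therefore
$$e_n\ge h(k)-M\{h(k)-h(n+k)\}.\tag{8}$$
Equivalently, $h(k+n)\le(1-1/M)h(k)+e_n/M$. If $e_n=O(G(n))$, Lemma 2 gives $h=O(G)$, and Lemma 3 gives $F=O(G)$.

Suppose now that $F$ is doubling. The Markov property at time $k$ and Markov's inequality give $h(k+s)\le\frac12h(k)+F(s/2)$. Lemmas 2 and 3 then show that $h\asymp F$, so $h(l)\le Kh(2l)$ for some $K$ and all $l\ge1$. As the differences of $h$ are non-increasing,
$$h(2l)-h(2l+n)\le(n/l)\,h(l)\le(Kn/l)\,h(2l).$$
Take $l:=\lceil2MK\rceil n$ and $k:=2l$ in Eq. (8). This gives $e_n\ge h(2l)/2$, which is of order $F(n)$. □

**Remark 3.** The upper bound used only $\sup_k|\mu_k|(U>v)=O(G(v))$, so it holds for any initial law with this property. Under Eq. (7), we may also choose $\lambda=\pi(\,\cdot\mid C\cap\{W\le w\})$ with $w$ large. Corollary 1(iii) then gives, for every $x$,
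$$d(P^n(x,\cdot),\pi)=d(\lambda P^n,\pi)+O(n^{-p-1}).\tag{9}$$
So Theorem 2(ii) holds from every point when $n^{p+1}F(n)\to\infty$. With Remark 1, Eq. (9) also recovers the rate $n^{-q\theta}$ of FM for $q\ge2$.

## 2. Examples

In both examples $P$ is $\psi$-irreducible and aperiodic, and compact sets are petite. Once H1 is checked with $C$ compact, L$[N]$ holds for some $N$ by Remark 4 and Proposition 1 below.

### 2.1. Random walk Metropolis algorithm

Let the target density on $\mathbb R$ be continuous, positive, and proportional to $|x|^{-s}$ for large $|x|$, with $s>1$. Let the proposal density $\gamma$ be symmetric and bounded below near $0$, with finite variance $\varsigma^2$.

For large $|x|$, an increment $y$ is rejected with probability $\rho(x,y)=(1-|x|^s/|x+y|^s)^+\le1\wedge(s|y|/|x|)$. By dominated convergence, as $|x|\to\infty$,
$$\int P(x,dz)\,z^2-x^2=\varsigma^2-\int(2xy+y^2)\rho(x,y)\gamma(y)\,dy\longrightarrow-(s-1)\varsigma^2.$$
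Thus H1 holds with $V\propto x^2$ and $C$ a large interval.

For large $|x|$, the mean increment is at most $s\varsigma^2/|x|$ in modulus. If $T$ is the entrance time into $[-|x|/2,|x|/2]$, Doob's decomposition gives
$$\mathbb E_x|\Phi_{n\wedge T}-x|\le\varsigma\sqrt n+2s\varsigma^2n/|x|.$$
Hence $P_x(T\le cx^2)\le1/2$ for a small constant $c$. It follows that $U(x)\asymp x^2$ at infinity, and Theorem 2 yields
$$d(\lambda P^n,\pi)\asymp n^{-(s-1)/2}\qquad\text{for }\lambda=\pi(\,\cdot\mid C).$$
If $\gamma$ is bounded, the first accepted move from $x$ has a bounded density with respect to $\pi$. Then $P^k(x,\cdot)\le\delta_x+M_x\pi$ for all $k$, and by Remark 3 the upper bound holds from every $x$.

FM (Section 2.1.1) assume a proposal moment of order $\zeta+3$ and reach the exponents below $(\zeta\wedge s-1)/2$. The critical exponent $(s-1)/2$ was identified by Jarner and Roberts (2007). Here the exact order follows from the drift of $x^2$ and the tail of the target.

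### 2.2. A non-linear autoregression

Let $\Phi_{n+1}=\Psi(\Phi_n)+\xi_{n+1}$ in $\mathbb R^l$, with i.i.d. noise. Assume the irreducibility, aperiodicity and petiteness properties stated above. Suppose that $\Psi$ is locally bounded and that $|\Psi(x)|\le|x|-c|x|^{1-\kappa}$ for large $|x|$, where $c>0$ and $0<\kappa<1$. Suppose also that $\mathbb P(|\xi|>y)=O(y^{-g})$ with $g>1$.

Jensen's inequality gives H1 with $V\propto|x|^\kappa$. For $1\le t<g$, Minkowski's inequality gives Eq. (7) with $W\propto|x|^t$ and $p=t/\kappa-1$.

To estimate $\bar\pi(y):=\pi(|x|>y)$, put $\varphi(x):=(|x|-y)^+$ and $\Delta:=\frac c2(y/2)^{1-\kappa}$. For large $y$,
$$P\varphi-\varphi\le\mathbb E(|\xi|-y/2)^++\mathbb 1_{|x|>y/2}\,\mathbb E(|\xi|-\Delta)^+-\Delta\,\mathbb 1_{|x|>2y}.$$
Integrating against $\pi$ (Meyn and Tweedie, 1993, Theorem 14.3.7) gives $\bar\pi(2y)\le O(y^{\kappa-g})+o(1)\,\bar\pi(y/2)$. Hence $\bar\pi(y)=O(y^{\kappa-g})$. Take $t>g-\kappa$. Theorem 2 and Eq. (9) then give, for every $x$,
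$$d(P^n(x,\cdot),\pi)=O(n^{1-g/\kappa}).$$
This is the endpoint of the range of rates in Eq. (37) of FM.

## 3. Computable bounds for polynomial ergodicity

We now derive L$[N]$ from H1 and H2. Condition (a) provides no regeneration, and without Eq. (2) there is no bivariate drift at hand. We use instead the fact that a bounded martingale has bounded total variance.

Let $\sigma^{(k)}:=\inf\{n\ge k:\Phi_n\in C\}$. Since $\sigma^{(k)}$ is non-decreasing in $k$,
$$\mathbb E_x[\sigma^{(k)}]=k+P^kU(x)\le r,\qquad x\in C,\ k\le2m.\tag{10}$$
The first step is a version of the coupling of Mineka (1973), applied to the time variable.

**Lemma 4.** *Assume* H1 *and* H2(b). *For $z\in\mathscr X$ and integers $0<j<L$, $n>\ell$,*
$$d(P^n(z,\cdot),P^{n+j}(z,\cdot))\le\frac jL+\frac{U(z)+rjL/\beta}{n-\ell}.$$

**Proof.** For $y\in C$, let $\nu_y$ be $P^\ell(y,\cdot)\wedge P^{\ell+1}(y,\cdot)$ normalized to mass one. This is a kernel, because the $\sigma$-field is countably generated. Define a chain $(Y_i,K_i,K_i')$, consisting of a state and two integer clocks, started at $(z,n,n+j)$.

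From $y\notin C$, the state moves by $P$ and both clocks decrease by $1$. From $y\in C$, the move is as follows.

* With probability $\beta$, the state is drawn from $\nu_y$. Independently, the clocks decrease by $(\ell,\ell+1)$ or $(\ell+1,\ell)$, with equal probabilities.
* For each $k\in\{\ell,\ell+1\}$, with probability $(1-\beta)/2$, the state is drawn from $(P^k(y,\cdot)-\beta\nu_y)/(1-\beta)$ and both clocks decrease by $k$.

Seen with either clock alone, a move from $C$ consists of choosing $k$ uniformly in $\{\ell,\ell+1\}$ and applying $P^k$.

Let $Z_i:=K_i'-K_i$ and $R_i:=\#\{i'<i:Y_{i'}\in C\}$, and let $S$ be the first index with $Z_S\in\{0,L\}$. It is a.s. finite, since $Y$ visits $C$ infinitely often. Both $Z_i$ and $Z_i^2-\beta R_i$ are martingales. Hence $\mathbb P(Z_S=L)=j/L$ and $\mathbb E[R_S]=j(L-j)/\beta$. By Eq. (10), $n-K_i+U(Y_i)-rR_i$ is a supermartingale, so
$$\mathbb E[n-K_S]\le U(z)+rjL/\beta.$$

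Let $0\le g\le1$ and $S':=S\wedge\inf\{i:K_i\le\ell\}$. Stopped at $S'$, the processes $P^{K_i}g(Y_i)$ and $P^{K_i'}g(Y_i)$ are well-defined martingales with values in $[0,1]$. Their final values agree unless $Z_S=L$ or $n-K_S\ge n-\ell$. Markov's inequality concludes the proof. □

**Proposition 1.** H1 *and* H2$[m,\varepsilon,\beta]$ *imply* L$[N]$, *with $N$ given by Eq.* (3).

**Proof.** Write $n:=N$; note that $n\ge12m$. Fix $0\le g\le1$ and put $g_k:=P^kg$. Under any initial law, $M_t:=g_{n-t}(\Phi_t)$, $0\le t\le n$, is a martingale with values in $[0,1]$. Define
$$\mathcal D_k(y):=\mathbb E_y\big[(g_{k-m}(\Phi_m)-g_k(y))^2\big],\qquad\mathcal E(t):=\mathbb E_\pi[M_{t+2m}^2-M_t^2],$$
$$\eta:=\frac1{64}+\frac{4r}{\varepsilon n}+\frac{1024\,m^2r}{\beta n}.$$

*Step 1: two points of $C$.* We claim that, for $y,y'\in C$, $k\ge n/2$ and $k-m\le k'\le k$,
$$|g_k(y)-g_{k'}(y')|\le\sqrt{\mathcal D_k(y)/\varepsilon}+\sqrt{\mathcal D_{k'}(y')/\varepsilon}+\eta.\tag{11}$$
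By (a), there is a probability $\nu$ with $\varepsilon\nu\le K_a(y,\cdot)\wedge K_a(y',\cdot)$. Write $\nu=\sum_i\nu_i$ with $0\le\varepsilon\nu_i\le a(i)P^i(y,\cdot)$, and put $A:=\sum_i\nu_i(g_{k-i})$. Jensen's inequality and the martingale property give
$$|A-g_k(y)|^2\le\varepsilon^{-1}\sum_ia(i)\,\mathbb E_y\big[(g_{k-i}(\Phi_i)-g_k(y))^2\big]\le\mathcal D_k(y)/\varepsilon.$$
Define $A'$ in the same way from $(y',k')$.

Both $A$ and $A'$ lie between $\nu(\min_tg_t)$ and $\nu(\max_tg_t)$, where $t$ ranges over $\{k-2m,\dots,k\}$. Apply Lemma 4 with $j\le2m$ and $L=128m$, noting that $k-2m-\ell\ge n/4$. This gives
$$|A-A'|\le\frac1{64}+\frac{4\nu(U)}n+\frac{1024\,m^2r}{\beta n}.$$
By Eq. (10), $\nu(U)\le r/\varepsilon$. Eq. (11) follows.

*Step 2: comparison with the stationary chain.* Fix $y\in C$ and an integer $t\le n/2$. Under $P_\pi$, let $S:=\sigma^{(t)}\wedge(t+m)$ and $H:=\{\sigma^{(t)}\le t+m\}$. Then $\mathbb E_\pi[M_S]=\pi(g)$, and $P_\pi(H^c)\le1/32$ by (c). Optional stopping gives
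$$\mathbb E_\pi[\mathcal D_{n-S}(\Phi_S)]=\mathbb E_\pi[M_{S+m}^2-M_S^2]\le\mathcal E(t).$$
On $H$, apply Eq. (11) with $k=n-t$, $k'=n-S$ and $y'=\Phi_S$. Taking expectations,
$$|g_{n-t}(y)-\pi(g)|\le\tfrac1{32}+\eta+\sqrt{\mathcal D_{n-t}(y)/\varepsilon}+\sqrt{\mathcal E(t)/\varepsilon}.\tag{12}$$

*Step 3: averaging over visits.* Start the chain at $x\in C$. Put $T_0:=0$ and $T_{i+1}:=\inf\{t\ge T_i+2m:\Phi_t\in C\}$. By Eq. (10), $H_i:=\{T_i\le n/2\}$ satisfies $P_x(H_i^c)\le2ir/n$. Stopping the martingale at $T_i\wedge\lfloor n/2\rfloor$ gives
$$|g_n(x)-\pi(g)|\le\frac{2ir}n+\mathbb E_x\big[\mathbb 1_{H_i}|g_{n-T_i}(\Phi_{T_i})-\pi(g)|\big].\tag{13}$$
The intervals $(T_i,T_i+2m]$ are disjoint, and $M_n$ has variance at most $1/4$ under any initial law. Orthogonality of martingale increments therefore gives
$$\sum_i\mathbb E_x[\mathbb 1_{H_i}\mathcal D_{n-T_i}(\Phi_{T_i})]\le\tfrac14,\qquad\sum_i\mathbb 1_{H_i}\mathcal E(T_i)\le\tfrac14,$$
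where the second bound holds pathwise.

Insert Eq. (12) into Eq. (13) and average over $0\le i<J:=\lceil1024/\varepsilon\rceil$. By the Cauchy–Schwarz inequality,
$$|g_n(x)-\pi(g)|\le\frac{(J-1)r}n+\frac1{32}+\eta+\frac1{\sqrt{J\varepsilon}}\le\frac5{64}+\frac{1028\,r}n\Big(\frac1\varepsilon+\frac{m^2}\beta\Big)\le\frac18.\qquad□$$

Combining Proposition 1, Corollary 1 and Remark 1, we obtain our main result.

**Theorem 3.** *Assume* H1$[V,C]$ *and* H2$[m,\varepsilon,\beta]$, *and define $N$ by Eq.* (3). *Then Theorems 1 and 2 and Corollary 1 hold with this $N$. In particular:*

(i) *Eq.* (4) *holds for every probability $\lambda\le M\pi$ and $0<\delta<1$.*

(ii) *If Eq.* (1) *holds for some $q\ge2$, then for all $x\in\mathscr X$ and $n\ge1$,*
$$d(P^n(x,\cdot),\pi)\le\Big(\frac34\Big)^{n/2N-1}+(q-1)!\,c_{q-1}\Big\{\frac{V_q(x)}{n^q}+\frac{2b_{q-1}}{n^{q-1}}\Big\}.$$

In (ii) one may take $V=V_1$. Since $\pi(V_1)\le b_1$, condition (c) then holds for $m\ge32b_1$, so no further knowledge of $\pi$ is needed. The overlap constants enter only the exponentially small term, whereas in FM they multiply the leading term. The numerical constants have not been optimized, and the bound of FM may be smaller in a particular example.

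**Remark 4.** Suppose that H1 holds, that $P$ is $\psi$-irreducible and aperiodic, and that $C$ is petite. Then $C$ is small and the chain is Harris ergodic (Meyn and Tweedie, 1993, Theorems 5.5.7, 11.3.4 and 13.0.1). Say $P^{m_0}(x,\cdot)\ge\varepsilon\nu$ on $C$, which gives (a). For some $k$ we have $d(\nu P^k,\nu P^{k+1})\le1/2$, which gives (b) with $\ell=m_0+k$ and $\beta=\varepsilon/2$. Thus H2 is implied by the assumptions of FM. It is also necessary for L$[N]$, which gives (a) and (b) with $\varepsilon=\beta=3/4$.

Condition (b) is often immediate. It holds with $\ell=1$ if $P(x,\{x\})\ge\beta$ on $C$. It also holds with $\ell=1$ if $a=\delta_1$ in (a) and $P(x,C)\ge\beta/\varepsilon$ on $C$.

We finally show that each term of Eq. (4) is needed.

**Theorem 4.** *Let $m\ge4$, $0<\varepsilon,\beta\le1/4$ and $0<\delta\le1/64$, and let $Q:(0,1)\to[2,\infty)$ be non-increasing. There exist a kernel satisfying* H1 *and* H2$[m,\varepsilon,\beta]$, *with $r\le3m$ and $V^*\le Q$, and a probability $\lambda\le2\pi$, such that*
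$$t_\lambda(\delta)\ge\frac1{240}\Big\{\Big(\frac m\varepsilon+\frac{m^3}\beta\Big)\log\frac1{4\delta}+\int_{4\delta}^{1/16}Q(u)\,\frac{du}u\Big\}.$$

The proof is in Appendix A. On this class of kernels, Eq. (4) with $M=2$ is at most an absolute constant times the same expression evaluated at $\delta/24$. The two theorems therefore determine the worst-case mixing time up to absolute constants in time and accuracy, for every tail, polynomial or not. We do not claim that the term $rm^2/\beta$ is optimal when $r$ is much larger than $m$.

## 4. Computable bounds for polynomial $f$-ergodicity

Write $\|\mu\|_f:=|\mu|(f)$. For initial laws with bounded density, no drift condition on $f$ is required.

**Proposition 2.** *Let $f\ge1$ be measurable, let $\lambda\le M\pi$ be a probability, and put $e_n:=d(\lambda P^n,\pi)$. Then*
$$\|\lambda P^n-\pi\|_f\le\int_0^\infty\min\{2e_n,M\pi(f>v)\}\,dv.$$
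*Assume in addition* H1 *and* H2, *and that $\pi(V>v)=O(v^{-p})$ and $\pi(f>v)=O(v^{-p'})$ with $p>0$, $p'>1$. Then $\|\lambda P^n-\pi\|_f=O(n^{-p(1-1/p')})$, and this order cannot be improved in general.*

**Proof.** The measure $|\lambda P^n-\pi|$ has mass $2e_n$ and is dominated by $M\pi$. Integrating its value on $\{f>v\}$ over $v$ gives the first bound. Under the additional assumptions, the integral is $O(e_n^{1-1/p'})$, and $e_n=O(n^{-p})$ by Eq. (4).

For optimality, take the chain of Appendix A.1 with $Q(u)=2u^{-1/p}$. Put $f(0)=1$ and $f=2^{j/p'}$ on block $j$. At time $n=t_1+\dots+t_J\asymp2^{J/p}$, block $J+1$ has not been reached. Its contribution to the norm is of order $2^{-J(1-1/p')}$. □

## Appendix A. Proof of Theorem 4

We construct one kernel for each of the three terms. The theorem follows by keeping the kernel with the largest mixing time.

### A.1. The integral term

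Put $t_j:=\lfloor Q(2^{-j-4})/2\rfloor$ for $j\ge1$. This sequence is non-decreasing, and $t_j\ge Q(2^{-j-4})/4$. The space consists of a state $0$ and of blocks $j\ge1$. Block $j$ has sites $i=0,\dots,t_j-1$, which are traversed deterministically.

From the last site of block $j$, the chain enters block $j+1$ with probability $t_j/2t_{j+1}$, and otherwise goes to $0$. From $0$, it enters block $1$ with probability $1/(62t_1)$, and otherwise stays. The invariant law gives mass $31/32$ to $0$ and spreads mass $2^{-j-5}$ uniformly over block $j$.

Take $C=\{0\}$, $V(0)=0$, and $V=2t_j-i$ at site $i$ of block $j$. Then $PV=V-1$ off $C$ and $PV(0)=1/31$. So H1 holds and $r\le3m$. Condition (a) is trivial, (b) holds with $\ell=1$ because $P(0,0)\ge61/62$, and (c) holds because $\pi(C^c)=1/32$.

For $2^{-j-5}\le u<2^{-j-4}$ we have $V^*(u)\le2t_j\le Q(u)$. For $u\ge1/32$ we have $V^*(u)=0$.

Let $\lambda=\delta_0$, and choose $J$ with $2^{-J-6}\le\delta<2^{-J-5}$. The blocks beyond $J$ have mass $2^{-J-5}$ and cannot be reached by time $t_1+\dots+t_J$. Hence
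$$t_\lambda(\delta)\ge\sum_{j\le J}t_j\ge\frac14\int_{4\delta}^{1/16}Q(u)\,\frac{du}u.$$

### A.2. The aperiodicity term

This is a variant of the example in Baxendale (2005, Section 3.1). On $\mathbb Z/m\mathbb Z$, the chain holds with probability $\gamma:=2\beta/m$ and otherwise moves by $+1$. Take $C=\mathscr X$ and $V=0$, so that $r=2m$.

Since $(1-\gamma)^{m-1}\ge1/2$, the uniform law $a$ on $\{0,\dots,m-1\}$ gives $K_a(x,\cdot)\ge\pi/2$. This proves (a). Both $P^{m-1}(x,x-1)$ and $P^m(x,x-1)$ are at least $\beta$, which proves (b).

Let $\omega$ be the $m$th root of unity with smallest positive argument. The function $\chi(x):=\omega^x$ is an eigenfunction, and its eigenvalue $z$ satisfies
$$|z|^2=1-\gamma(1-\gamma)|1-\omega|^2\ge1-80\beta/m^3\ge e^{-160\beta/m^3}.$$
For $\lambda:=(1+\operatorname{Re}\chi)\pi$ we have $\lambda(\chi)=1/2$ and $\pi(\chi)=0$. Hence $d(\lambda P^n,\pi)\ge|z|^n/4$, and
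$$t_\lambda(\delta)\ge\frac{m^3}{80\beta}\log\frac1{4\delta}.$$

### A.3. The overlap term

On $\{0,1\}$, the chain changes state with probability $\varepsilon/m$. Take $C=\mathscr X$, $V=0$, $a=\delta_m$ and $\ell=1$. Condition (a) holds because $(1-2\varepsilon/m)^m\le1-\varepsilon$, and (b) holds because the holding probability exceeds $\beta$. For $\lambda=\delta_0$,
$$d(\lambda P^n,\pi)=\tfrac12(1-2\varepsilon/m)^n\ge\tfrac12e^{-4\varepsilon n/m}.$$
Hence $t_\lambda(\delta)\ge(m/4\varepsilon)\log(1/2\delta)$. □

## References

Andrieu, C., Fort, G., Vihola, M., 2015. Quantitative convergence rates for subgeometric Markov chains. J. Appl. Probab. 52, 391–404.

Andrieu, C., Lee, A., Power, S., Wang, A.Q., 2022. Poincaré inequalities for Markov chains: a meeting with Cheeger, Lyapunov and Metropolis. arXiv:2208.05239.

Baxendale, P.H., 2005. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. Ann. Appl. Probab. 15, 700–738.

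Burkholder, D.L., 1973. Distribution function inequalities for martingales. Ann. Probab. 1, 19–42.

Cañizo, J.A., Mischler, S., 2023. Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. J. Funct. Anal. 284, 109830.

Cattiaux, P., Gozlan, N., Guillin, A., Roberto, C., 2010. Functional inequalities for heavy tailed distributions and application to isoperimetry. Electron. J. Probab. 15, 346–385.

Douc, R., Fort, G., Moulines, E., Soulier, P., 2004. Practical drift conditions for subgeometric rates of convergence. Ann. Appl. Probab. 14, 1353–1377.

Douc, R., Moulines, E., Soulier, P., 2007. Computable convergence rates for sub-geometric ergodic Markov chains. Bernoulli 13, 831–848.

Fort, G., Moulines, E., 2003. Polynomial ergodicity of Markov transition kernels. Stochastic Process. Appl. 103, 57–99.

Gouëzel, S., 2004. Sharp polynomial estimates for the decay of correlations. Israel J. Math. 139, 29–65.

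Jarner, S.F., Roberts, G.O., 2007. Convergence of heavy-tailed Monte Carlo Markov chain algorithms. Scand. J. Statist. 34, 781–815.

Lovász, L., Kannan, R., 1999. Faster mixing via average conductance. Proc. 31st ACM Symposium on Theory of Computing, 282–287.

Meyn, S.P., Tweedie, R.L., 1993. Markov Chains and Stochastic Stability. Springer, London.

Mineka, J., 1973. A criterion for tail events for sums of independent random variables. Z. Wahrsch. Verw. Gebiete 25, 163–170.

Ornstein, D., Sucheston, L., 1970. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. Ann. Math. Statist. 41, 1631–1639.

Roberts, G.O., Rosenthal, J.S., 2001. Small and pseudo-small sets for Markov chains. Stoch. Models 17, 121–145.

Röckner, M., Wang, F.-Y., 2001. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal. 185, 564–603.

Sarig, O., 2002. Subexponential decay of correlations. Invent. Math. 150, 629–653.
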